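# Limits of cooperative adaptive stabilization over directed networks for fully actuated plants with Gaussian parameter drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much parameter drift a network of adaptive controllers can withstand. The plants are linear and fully actuated, have measured $m$-dimensional states and Gaussian noise, and share an unknown system matrix. Its rows are independent Gaussian random walks whose known increment covariance has eigenvalues $q_1\ge\dots\ge q_m>0$. One message of unrestricted size is sent per step along each arrow of an arbitrary fixed digraph. Let $\tau_i(l)$ be the least $t$ such that plant $i$ can receive $l$ measurements of age at most $t$. We prove that mean-square stabilization is impossible for every feedback law if $\sum_lq_l\tau_i(l)\ge1$ for some $i$. A distributed Kalman filtering controller achieves it if $\sum_lq_l\tau_i(l)^{1+\varepsilon}\le c_\varepsilon$ for all $i$. Here $c_\varepsilon$ depends only on $\varepsilon>0$, and the statement fails for $\varepsilon=0$. For isotropic drift, the critical variance is determined up to an absolute constant on every digraph, and exactly when every plant hears at least $m$ plants within two hops.

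**Index Terms**—Distributed Kalman filtering, adaptive control, time-varying parameters, capability of feedback, mean-square stability

## I. Introduction

Devices that depend on the same drifting parameter can track it better by sharing their data. In a feedback loop, the tracking error multiplies the state, so the quality of tracking decides whether the system is stable. Distant devices supply more data than nearby ones, but their data are older on arrival. It is therefore natural to ask how the communication graph determines the amount of drift that feedback can handle.

The estimation side of this problem is well developed. Guo [1] proved stability of the Kalman filtering (KF) algorithm for stochastic regressors under a conditional excitation condition. Xie, Gan and Liu [2] extended this to a diffusion KF algorithm on balanced digraphs, and showed that a network may track a parameter that no single sensor can track. They avoided independence and stationarity assumptions with feedback systems in mind, and left the combination with distributed control as a future problem.

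On the control side, Meyn and Caines [3] used the KF algorithm to stabilize a scalar plant with a Gauss–Markov parameter whose driving noise has variance below one. Guo [4] and Meyn and Guo [5] gave sufficient conditions for higher-order plants. Limits valid for all feedback laws are known for white parameters [6], nonparametric uncertainty [7] and Markov jump parameters [8], [9]. The work [10] extended [7] to dynamically coupled networks, and listed the influence of a given graph structure as an open question for that model.

In this paper, we close the loop around the random-walk regression model of [2]. We assume full actuation, measured states and Gaussian disturbances with known covariances. The contributions are as follows.

1) For every digraph and every drift covariance, we give a necessary condition and a sufficient condition for mean-square stabilizability. Both pair the eigenvalues of the covariance with the delays of the graph. They differ by an arbitrarily small power of the delays and a constant that is independent of the dimension and the network.

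2) For isotropic drift, we find the critical variance up to an absolute constant on every digraph. On large $d$-dimensional tori it has order $m^{-(d+2)/(d+1)}$.

3) On sufficiently dense graphs, we find the exact threshold. This gives plants that can be stabilized together although no feedback law can stabilize any of them alone.

The impossibility result covers controllers built on the diffusion algorithm of [2]. Our stabilizing controller also communicates once per step, but it relays measurements instead of averaging estimates.

Section II formulates the problem, and Section III derives the closed-loop equations. The main results are stated in Section IV and proved in Section V. Section VI gives examples, and Section VII concludes.

**Basic notations:** Inequalities between symmetric matrices are in the semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathrm{Tr}$ for the trace, and $|J|$ for the size of a set. For a scalar random variable, $\|X\|_h=(\mathbb E|X|^h)^{1/h}$. The square of a standard normal variable is denoted by $\chi$.

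## II. Problem Formulation

### A. Graph Theory

Let $\mathcal G$ be a digraph on $\{1,\dots,n\}$ with a loop at every vertex. It need not be connected or balanced. Let $d_{ji}\in\{1,2,\dots,\infty\}$ be the least number of arrows in a nonempty path from $j$ to $i$. Thus $d_{ii}=1$ and $d_{li}\le d_{lj}+d_{ji}$. For integers $t\ge0$, define
$$
B_i(t)=\{j:d_{ji}\le t\},\qquad N_i(t)=\sum_{s=1}^t|B_i(s)|,\qquad b(t)=\min_i|B_i(t)|.
$$
For $l\ge1$, define
$$
\tau_i(l)=\min\{t:N_i(t)\ge l\},\qquad R_i(l)=\min\{t:|B_i(t)|\ge l\},
$$
with $\min\emptyset=\infty$. Note that $1\le\tau_i(l)\le l$.

### B. System Model

Plant $i$ has state $x_{k,i}\in\mathbb R^m$ and input $u_{k,i}\in\mathbb R^m$, and
$$
x_{k+1,i}=\Theta_kx_{k,i}+u_{k,i}+v_{k+1,i},\qquad \Theta_{k+1}=\Theta_k+\Delta_{k+1},\qquad k\ge0. \tag{1}
$$

**Assumption 2.1.** The noises $v_{k,i}$ and the rows of $\Theta_0$ and of all $\Delta_k$ are mutually independent and Gaussian. We have $v_{k,i}\sim N(0,r_iI)$ with $r_i>0$. The rows of $\Delta_k$ are $N(0,Q)$, where $Q$ has eigenvalues $q_1\ge\dots\ge q_m>0$. The rows of $\Theta_0$ have covariance $P_0>0$. These distributions, the graph and the deterministic initial states are known.

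We call $y_{s,j}=x_{s+1,j}-u_{s,j}$ the measurement with index $(s,j)$. Each of its components follows the regression model of [2], with regressor $x_{s,j}$.

At time $k$, each plant measures its state, sends one message along each outgoing arrow, and then chooses its input. It may randomize by means of a vector $\zeta_{k,i}\sim N(0,I)$. These vectors are independent of one another and of the variables in Assumption 2.1. The information that can have reached plant $i$ is
$$
\mathcal F_{k,i}=\sigma\{x_{s+1,j},\zeta_{s,j}:(s,j)\in C_{k,i}\},\qquad C_{k,i}=\{(s,j):0\le s\le k-d_{ji}\}.
$$
A feedback law is *admissible* if each $u_{k,i}$ is measurable with respect to $\mathcal F_{k,i}\vee\sigma(\zeta_{k,i})$. The triangle inequality gives
$$
(s,j)\in C_{k,i}\ \Longrightarrow\ C_{s,j}\subset C_{k,i}. \tag{2}
$$
For $t\le k$, exactly $N_i(t)$ indices in $C_{k,i}$ have $s\ge k-t$.

### C. Distributed KF Controller

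**Algorithm 1.** Fix $\alpha\in(0,1]$ and $L\ge1$. At time $k$, plant $i$ performs three steps.

1. *Relay.* Send the newest available pair $(x_{s+1,j},u_{s,j})$ of each plant $j$, and receive the neighbors' messages.

2. *Filter.* Start from $(\widehat\Theta,P)=(\mathbb E\Theta_0,P_0)$. For $s=0,\dots,k-1$, process every $(s,j)\in C_{k,i}$ by
$$
K=\frac{Px_{s,j}}{r_j+x_{s,j}^\top Px_{s,j}},\qquad \widehat\Theta\leftarrow\widehat\Theta+(y_{s,j}-\widehat\Theta x_{s,j})K^\top,\qquad P\leftarrow P-Kx_{s,j}^\top P,
$$
and add $Q$ to $P$ once the indices of time $s$ are finished. Denote the result by $(\widehat\Theta_{k,i},P_{k,i})$.

3. *Control.* Set
$$
\sigma_{k,i}^2=r_i+x_{k,i}^\top P_{k,i}x_{k,i},\qquad \rho_{k,i}^2=(1+\alpha)(Lr_i+x_{k,i}^\top P_{k,i}x_{k,i}),
$$
$$
u_{k,i}=-\widehat\Theta_{k,i}x_{k,i}+(\rho_{k,i}^2-\sigma_{k,i}^2)^{1/2}\zeta_{k,i}.
$$

All finite delays are at most $n$, so only the last $n$ stages of Step 2 need to be recomputed at each time. Random probing is a classical device in adaptive control [11]. Here its size follows the predicted size of the state, so that the common drift cannot align the regressors of different plants.

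## III. Some Preliminaries

### A. Closed-Loop Equations

Fix a realization of the states and treat them as constants in the auxiliary Gaussian model
$$
z_{s,j}=x_{s,j}^\top\theta_s+e_{s,j},\qquad \theta_{s+1}=\theta_s+\delta_{s+1}, \tag{3}
$$
where $\theta_0,\delta_s,e_{s,j}$ are independent with covariances $P_0,Q,r_j$. Let $P_k(C)$ be the covariance of $\theta_k$ given the observations indexed by $C$. Then $P_{k,i}=P_k(C_{k,i})$. We use the following standard facts:

- $P_k(C)$ decreases as $C$ grows.
- Its trace is at most the mean-square error in (3) of any estimator based on $C$.
- If all times in $C$ are at most $k$, then $P_{k+1}(C)=P_k(C)+Q$.
- Adding the index $(k,j)$ adds $x_{k,j}x_{k,j}^\top/r_j$ to $P_k(C)^{-1}$.

The quantities $\widehat\Theta_{k,i}$, $P_{k,i}$ and $\sigma_{k,i}$ are defined under any admissible law. The next lemma is a network version of conditionally Gaussian filtering [12].

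**Lemma 3.1.** Under any admissible law, $P_{k+1,i}$ is $\mathcal F_{k,i}$-measurable, and
$$
x_{k+1,i}=\widehat\Theta_{k,i}x_{k,i}+u_{k,i}+\sigma_{k,i}\eta_{k+1,i}, \tag{4}
$$
where $\eta_{k+1,i}\sim N(0,I)$ is independent of $\mathcal F_{k,i}\vee\sigma(\zeta_{k,i})$.

*Proof.* The matrix $P_{k+1,i}$ depends only on the states $x_{s,j}$ with $(s,j)\in C_{k+1,i}$. For such an index, either $s=0$ or $(s-1,j)\in C_{k,i}$. This proves measurability.

List $C_{k,i}$ in order of time, and condition on the vectors $\zeta_{s,j}$ that it indexes. By (2), $x_{s,j}$ and $u_{s,j}$ are functions of earlier data in the list. The density of the listed states given the parameter path is therefore proportional to
$$
\prod_{(s,j)\in C_{k,i}}\exp\Big(-\frac{\|y_{s,j}-\Theta_sx_{s,j}\|^2}{2r_j}\Big).
$$
As a function of the path, this is the likelihood of $m$ independent copies of (3). By Bayes' formula, given $\mathcal F_{k,i}$, the rows of $\Theta_k-\widehat\Theta_{k,i}$ are independent and $N(0,P_{k,i})$. The pair $(v_{k+1,i},\zeta_{k,i})$ is independent of $\mathcal F_{k,i}\vee\sigma(\Theta_k)$, and (4) follows. ∎

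Under Algorithm 1, define for $k\ge1$
$$
\xi_{k,i}=x_{k,i}/\rho_{k-1,i},\qquad g_{k,i}=\xi_{k,i}^\top P_{k,i}\xi_{k,i}.
$$
Then
$$
\rho_{k,i}^2=(1+\alpha)(Lr_i+g_{k,i}\rho_{k-1,i}^2). \tag{5}
$$
Let $\mathcal H_k$ be generated by the whole parameter path, all the noises $v$, and the vectors $\zeta_{s,j}$ with $s<k$. Equation (4) and Step 3 give three properties.

**(F1)** The vector $\xi_{k,i}$ is $N(0,I)$, is $\mathcal F_{k,i}$-measurable, and is independent of $\mathcal F_{k-1,i}$.

**(F2)** The vectors $\xi_{k,1},\dots,\xi_{k,n}$ are $\mathcal H_k$-measurable. Given $\mathcal H_{k-1}$, they are independent Gaussian vectors, in general not centered, with covariances $\beta_{k,j}^2I$, where $\beta_{k,j}^2\ge\alpha/(1+\alpha)$.

**(F3)** After division by $\rho_{k-1,j}$, observation $(k,j)$ in (3) has regressor $\xi_{k,j}$ and noise variance at most $1/L$.

### B. Some Definitions

**Definition 3.1.** The network is *stabilizable* if some admissible law gives $\sup_k\mathbb E\|x_{k,i}\|^2<\infty$ for every $i$. Such a law is said to stabilize it.

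The next definition is modeled on the $L_p$-exponential stability of [1].

**Definition 3.2.** For a nonnegative random sequence $X$ and $h\ge1$, let $\Lambda_h(X)$ be the infimum of all $\lambda$ for which there are constants $M,k_0$ with
$$
\Big\|\prod_{s=k+1}^{k+T}(1+X_s)\Big\|_h\le Me^{\lambda T},\qquad k\ge k_0,\ T\ge1.
$$

This rate is monotone in $X$ and invariant under time shifts. For a constant $c\ge0$, it satisfies $\Lambda_h(c+X)\le c+\Lambda_h(X)$.

## IV. The Main Results

Assumption 2.1 is in force throughout, and $m$, $n$, $\mathcal G$ and $Q$ are arbitrary unless restricted explicitly. Define
$$
W_i=\sum_{l=1}^mq_l\tau_i(l),\qquad \tau=\max_i\tau_i(m).
$$

**Theorem 4.1.** If $W_i\ge1$, then $\mathbb E\|x_{k,i}\|^2\to\infty$ under every admissible law. If $W_i\ge4$, then under every admissible law
$$
\liminf_{k\to\infty}\frac1k\log\|x_{k,i}\|>0\quad\text{a.s.}
$$

**Theorem 4.2.** For each $\varepsilon\in(0,1]$ there is a constant $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Algorithm 1, with $\alpha=1$ and a suitable $L$, stabilizes the network if either

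(a) $\tau\,\mathrm{Tr}\,Q\le2^{-20}$, or

(b) $\displaystyle\max_i\sum_{l=1}^mq_l\,\tau_i(l)^{1+\varepsilon}\le c_\varepsilon$.

Part (b) is false for $\varepsilon=0$, as Appendix B shows.

**Proposition 4.1.** For every $c>0$, there are $m$ and $Q$ for which a single plant has $W_1=c$ and is not stabilizable.

For isotropic drift, no extra power is needed. Let $q^*$ be the supremum of the values $q$ for which the network with $Q=qI$ is stabilizable.

**Corollary 4.1.** Let $Q=qI$. The network is stabilizable if $qm\tau\le2^{-20}$, and is not stabilizable if $qm\tau\ge2$. In particular,
$$
\frac{2^{-20}}{m\tau}\le q^*\le\frac2{m\tau}.
$$

*Proof.* The first claim is Theorem 4.2(a). For the second, choose $i$ with $\tau_i(m)=\tau$, so that $W_i=q\sum_{t=0}^{\tau-1}(m-N_i(t))$. If $\tau\ge2$, convexity of $N_i$ gives $N_i(t)\le mt/(\tau-1)$ for $t<\tau$. Hence $W_i\ge qm\tau/2$, which also holds for $\tau=1$. Apply Theorem 4.1. ∎

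The next sufficient condition has constant one.

**Theorem 4.3.** If
$$
\overline W_i:=\sum_{l=1}^mq_l\,R_i(m+1-l)<1\quad\text{for all }i,
$$
then Algorithm 1 stabilizes the network for suitable $\alpha$ and $L$.

**Corollary 4.2.**

(a) If $b(1)\ge m$, the network is stabilizable if and only if $\mathrm{Tr}\,Q<1$.

(b) If $b(2)\ge m$ and $Q=qI$, it is stabilizable if and only if $q\max\{m,\,2m-b(1)\}<1$.

*Proof.* In (a), $\tau_i(l)=R_i(l)=1$ for $l\le m$. In (b), both equal $1$ for $l\le|B_i(1)|$ and $2$ for the other $l\le m$. In either case $W_i=\overline W_i$, so Theorems 4.1 and 4.3 apply. ∎

**Remark 4.1.** Under Algorithm 1, (F1) and $\rho_{k,i}^2\ge r_i$ imply that
$$
\mathbb E\Big[\frac{x_{k+1,i}x_{k+1,i}^\top}{1+\|x_{k+1,i}\|^2}\,\Big|\,\mathcal F_{k,i}\Big]\ge cI
$$
for some $c>0$, whatever $Q$ is. Thus the excitation condition of [1] holds even when the states diverge. Excitation alone does not decide closed-loop stability.

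## V. Proofs of the Main Results

An orthogonal change of state coordinates preserves Assumption 2.1, so we take $Q=\mathrm{diag}(q_1,\dots,q_m)$.

### A. Proof of Theorem 4.1

**Lemma 5.1.** For every realization of the states and every $k\ge\tau_i(m)$, we have $\mathrm{Tr}\,P_{k,i}\ge W_i$.

*Proof.* In (3), write $\delta_{k-t}=Q^{1/2}w_t$ with $w_t\sim N(0,I)$, for $0\le t<\tau_i(m)$. This increment enters only the $N_i(t)$ observations in $C_{k,i}$ with $s\ge k-t$. Let $E_t$ be the orthogonal projection onto the orthogonal complement of the corresponding vectors $Q^{1/2}x_{s,j}$. Its rank is at least $m-N_i(t)$.

The vectors $E_tw_t$ are mutually independent. They are also independent of the observations together with $\theta_k-\sum_tQ^{1/2}E_tw_t$. Hence
$$
\mathrm{Tr}\,P_{k,i}\ge\sum_t\mathrm{Tr}(E_tQ)\ge\sum_{t\ge0}\ \sum_{l>N_i(t)}q_l=W_i.\qquad∎
$$

Drop the index $i$. By Lemma 3.1,
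$$
\mathbb E[\sigma_{k+1}^2\mid\mathcal F_k]\ge r+\sigma_k^2\,\mathrm{Tr}\,P_{k+1},\qquad \mathbb E\|x_{k+1}\|^2\ge m\,\mathbb E\sigma_k^2. \tag{6}
$$
If $W\ge1$, Lemma 5.1 gives $\mathbb E\sigma_{k+1}^2\ge r+\mathbb E\sigma_k^2$ for all large $k$. This proves the first assertion.

Now let $W\ge4$. As $a\downarrow0$,
$$
(\mathbb E\chi^{-a})^{1/a}\to e^{-\mathbb E\log\chi}=3.56\ldots
$$
So there is $a\in(0,1/2)$ with $\lambda:=W^{-a}\mathbb E\chi^{-a}<1$. Lemmas 3.1, 5.1 and A.1(b) give, for large $k$,
$$
\mathbb E\sigma_{k+1}^{-2a}\le\lambda\,\mathbb E\sigma_k^{-2a},\qquad \mathbb E\|x_{k+1}\|^{-2a}\le\mathbb E\chi^{-a}\;\mathbb E\sigma_k^{-2a}.
$$
These moments are finite because $\sigma_k^2\ge r$, so they decay geometrically. Markov's inequality and the Borel–Cantelli lemma give the second assertion. ∎

### B. Proof of Theorem 4.2

We first reduce stability to a bound on random products.

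**Lemma 5.2.** Under Algorithm 1, the following hold for each $i$.

(a) $\sup_k\|\mathrm{Tr}\,P_{k,i}\|_h<\infty$ for every $h\ge1$.

(b) Suppose that there are $h>1$, $\lambda\in(0,1)$, $M$ and $k_0$ with
$$
\Big\|\prod_{s=k+1}^{k+T}(1+\alpha)g_{s,i}\Big\|_h\le M\lambda^T,\qquad k\ge k_0,\ T\ge1.
$$
Then $\sup_k\mathbb E\|x_{k,i}\|^2<\infty$.

*Proof.* (a) Divide the times $k-1,k-2,\dots,1$ into consecutive blocks of length $m$, discarding any remainder. Call a block good if the matrix $\Xi$ of its vectors $\xi_{s,i}$ satisfies $\|\Xi-I\|\le1/2$. By (F1), blocks are good independently, with a fixed positive probability.

Suppose a good block lies within the last $t$ steps. Applying $(\Xi^\top)^{-1}$ to its normalized observations estimates $\theta_k$ in (3) with mean-square error at most $m(9t\|Q\|+4)$. Also, $\mathrm{Tr}\,P_{k,i}\le\mathrm{Tr}\,P_0+k\,\mathrm{Tr}\,Q$ always. Thus $\mathrm{Tr}\,P_{k,i}$ has an exponential tail, uniformly in $k$.

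(b) By (5), (F1) and part (a), $\rho_{k_0,i}$ has all moments. Iterating (5) and using Hölder's inequality bounds $\mathbb E\rho_{k,i}^2$ uniformly. Finally, $\mathbb E\|x_{k+1,i}\|^2=m\,\mathbb E\rho_{k,i}^2$. ∎

Set $\alpha=1$ in the rest of this subsection. For $\ell\in[0,\infty]$, call the coordinates $l\le\ell$ fast and the others slow. With sums restricted to $1\le l\le m$, put
$$
S(\ell)=\sum_{l\le\ell}\sqrt{q_l},\qquad \Sigma(\ell)=\sum_{l>\ell}q_l,\qquad \mathrm{Tr}_\ell P=\sum_{l>\ell}P_{ll},
$$
$$
f(\ell,h,\gamma)=\max_j\Lambda_h\big(\{\gamma\,\mathrm{Tr}_\ell P_{k,j}\}_k\big).
$$
Note that $f(\infty,h,\gamma)=0$.

We will derive a recursion for $f$. A group of plants tracks the fast coordinates, with its members' slow errors acting as noise. Each member obtains the slow coordinates from a larger group, at a longer delay.

For a nonempty set $J$ of plants, let $\Pi_k=P_k(\bigcup_{j\in J}C_{k,j})$. Add the indices $(k,j)$, $j\in J$, in increasing order of $j$. Let $\Pi_{k,j}$ be the covariance just before $(k,j)$ is added, and let $\Pi_k^+$ be the final covariance. Then
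$$
\Pi_k^+\le\Pi_{k,j}\le\Pi_k\le P_{k,j},\qquad \Pi_{k+1}\le\Pi_k^++Q. \tag{7}
$$
For $\gamma>0$, define the sequence $Y$ by
$$
1+Y_k=\prod_{j\in J}\big(1+\gamma\,\xi_{k,j}^\top\Pi_{k,j}\xi_{k,j}\big)^{1/|J|}.
$$
Below, products over $s$ run from $k+1$ to $k+T$.

**Lemma 5.3.** For every integer $h\ge1$, every $0<\gamma\le L$ and every $\ell$,
$$
\Lambda_h(Y)\le4S(\ell)\sqrt{h\gamma/|J|}+f(\ell,4h,4h\gamma).
$$

*Proof.* Superscripts $\mathrm f$ and $\mathrm s$ denote the fast and slow principal blocks of a matrix. Put
$$
D=(4h\gamma|J|)^{-1/2}(Q^{\mathrm f})^{1/2},\qquad U(\Pi)=\det(I+D^{-1}\Pi^{\mathrm f}),\qquad M_{s,j}=\mathrm{diag}(D,P_{s,j}^{\mathrm s}).
$$
By (F3), Lemma A.2 applies to every added observation. Multiply the resulting inequalities, and use (7) and $U\ge1$. This gives
$$
\prod_s(1+Y_s)\le U(\Pi_{k+1})\,e^{T\,\mathrm{Tr}(D^{-1}Q^{\mathrm f})/|J|}\prod_{j\in J}Z_j^{1/|J|}, \tag{8}
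$$
where $Z_j=\prod_s(1+\gamma\,\xi_{s,j}^\top M_{s,j}\xi_{s,j})$.

Let $Z_j'=\prod_s(1+4h\gamma\,\mathrm{Tr}\,M_{s,j})$. By Lemma 3.1, $M_{s,j}$ is $\mathcal F_{s-1,j}$-measurable. Successive conditioning with (F1) and Lemma A.1(a) gives $\|Z_j/Z_j'\|_{4h}\le1$. Therefore $\|Z_j\|_{2h}\le\|Z_j'\|_{4h}$.

By (7) and Lemma 5.2(a), $\|U(\Pi_{k+1})\|_{2h}$ is bounded in $k$. Apply Hölder's inequality to (8), which requires no independence between plants. We obtain
$$
\Lambda_h(Y)\le\frac{\mathrm{Tr}(D^{-1}Q^{\mathrm f})}{|J|}+4h\gamma\,\mathrm{Tr}\,D+f(\ell,4h,4h\gamma).
$$
Each of the first two terms equals $2S(\ell)\sqrt{h\gamma/|J|}$. ∎

**Lemma 5.4.** Let $h,t\ge1$ be integers with $b(t)\ge8h$, and let $0<\gamma\le L$. For all $\ell,\ell'$,
$$
f(\ell,h,\gamma)\le\gamma t\,\Sigma(\ell)+8S(\ell')\sqrt{32h\gamma/b(t)}+4f(\ell',32h,32h\gamma).
$$

*Proof.* Fix $i$ and take $J=B_i(t)$. By (2), all data used in $\Pi_k^+$ reach plant $i$ by time $k+t$. Hence $P_{k+t,i}\le\Pi_k^++tQ$, and
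$$
\mathrm{Tr}_\ell P_{k+t,i}\le t\,\Sigma(\ell)+\mathrm{Tr}\,\Pi_k^+. \tag{9}
$$

The matrix $\Pi_{s,j}$ is determined by $\mathcal H_{s-1}$ and the vectors $\xi_{s,j'}$ with $j'<j$. Given these, (F2) and Lemma A.1(c) show that
$$
\frac{(1+\gamma\,\mathrm{Tr}\,\Pi_{s,j})^{1/4}}{1+\gamma\,\xi_{s,j}^\top\Pi_{s,j}\xi_{s,j}}
$$
has mean at most one. Conditioning in lexicographic order, the product of these ratios over $s$ and $j\in J$ also has mean at most one.

Put $\mathcal X=\prod_s(1+\gamma\,\mathrm{Tr}\,\Pi_s^+)$ and $\mathcal Y=\prod_s(1+Y_s)$. By (7), we have shown that $\mathbb E[(\mathcal X\mathcal Y^{-4})^{|J|/4}]\le1$. Since $|J|/4\ge2h$,
$$
\|\mathcal X\|_h\le\|\mathcal X\mathcal Y^{-4}\|_{2h}\,\|\mathcal Y^4\|_{2h}\le\|\mathcal Y\|_{8h}^4.
$$
Thus $\Lambda_h(\gamma\,\mathrm{Tr}\,\Pi^+)\le4\Lambda_{8h}(Y)$. Apply Lemma 5.3 with $8h$ and $\ell'$, use (9), and maximize over $i$. ∎

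We now iterate. Put $\gamma_0=8$, and for $a\ge1$ put $h_a=8\cdot32^{a-1}$ and $\gamma_a=h_a\gamma_{a-1}$. Take $A\ge0$, integers $t_1,\dots,t_A$ with $b(t_a)\ge64^a$, and levels $\ell_0,\dots,\ell_A$ with $\ell_A=\infty$. Let $L=\gamma_A$.

Apply Lemma 5.3 with $J=\{i\}$, $h=2$ and $\gamma=8$, for which $Y_k=8g_{k,i}$. Since $64^a\ge8h_a$, we may then apply Lemma 5.4 for $a=1,\dots,A$. The result is
$$
\Lambda_2(\{8g_{k,i}\}_k)\le16S(\ell_0)+\sum_{a=1}^A4^{a-1}\Big[\gamma_at_a\Sigma(\ell_{a-1})+8S(\ell_a)\sqrt{\frac{\gamma_{a+1}}{b(t_a)}}\Big]. \tag{10}
$$
Because $2g\le(1+8g)/4$, Lemma 5.2(b) gives stability whenever the right side of (10) is less than $\log4$.

*Proof of (a).* We have $\tau b(\tau)\ge m$, so $S(\infty)^2\le m\,\mathrm{Tr}\,Q\le2^{-20}b(\tau)$. If $b(\tau)<64$, take $A=0$. Then (10) is at most $1/8$.

Otherwise take $A=1$, $\ell_0=0$ and $t_1=\tau$. Since $\gamma_1=2^6$ and $\gamma_2=2^{14}$, (10) is at most $2^{-14}+1<\log4$. ∎

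*Proof of (b).* Let $w$ be the maximum in (b). Let $t$ range over $\mathcal T=\{\frac12,1,2,4,\dots\}$, set $b(\frac12)=1$, and write $V(t)=tb(t)$.

For $t\ge1$, some plant $i$ has $N_i(t)\le V(t)$. For this plant, $\tau_i(l)>t$ whenever $l>V(t)$. Together with $\mathrm{Tr}\,Q\le w$, this gives
$$
\Sigma(V(t))\le w\,t^{-1-\varepsilon},\qquad t\in\mathcal T. \tag{11}
$$
We have $S(V(\frac12))=0$. For $t\ge1$, the Schwarz inequality and (11) give
$$
S(V(t))-S(V(t/2))\le\sqrt{V(t)\,\Sigma(V(t/2))}\le2\sqrt{w\,b(t)}\;t^{-\varepsilon/2}. \tag{12}
$$

We choose the radii so that both the radius and the volume grow quickly. Let $G_a=2^{a^2+6}$ and $t_0=\frac12$, and write $b_a=b(t_a)$. Define
$$
t_{a+1}=\min\{t\in\mathcal T:\ t\ge G_at_a,\ \ b(t)\ge G_ab_a\}.
$$
Let $A$ be the first $a$ for which this set is empty. It is finite because $b\le n$. Clearly $b_a\ge64^a$. Put $\ell_a=V(t_{a+1}/G_a)$ for $a<A$, and $\ell_A=\infty$. By (11),
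$$
t_{a+1}\Sigma(\ell_a)\le w\,G_a\,t_a^{-\varepsilon},\qquad a<A. \tag{13}
$$

We claim that $b(t)\le G_ab_a$ for all $t\in\mathcal T$ with $V(t)\le\ell_a$. There are three cases.

- If $a=A$, this follows from the definition of $A$ and the monotonicity of $b$.
- If $t_{a+1}=G_at_a$, then $t\le t_a$, so $b(t)\le b_a$.
- If $t_{a+1}>G_at_a$, minimality gives $b(t)\le b(t_{a+1}/2)<G_ab_a$.

Let $a'=\lfloor a/2\rfloor$. Sum (12), using $b(t)\le b_{a'}$ for $t\le t_{a'}$ and the claim for larger $t$. This gives
$$
\frac{S(\ell_a)}{\sqrt{b_a}}\le\frac{2\sqrt w}{1-2^{-\varepsilon/2}}\Big(\sqrt{b_{a'}/b_a}+\sqrt{G_a}\;t_{a'}^{-\varepsilon/2}\Big),\qquad 0\le a\le A. \tag{14}
$$

By construction, $t_a\ge t_{a'}\ge\frac12G_0\cdots G_{a'-1}$ and $b_a/b_{a'}\ge G_{a'}\cdots G_{a-1}$. Both products are at least $c\,2^{ca^3}$ for an absolute $c>0$. In contrast, $4^a$, $\gamma_{a+1}$ and $G_a$ are at most $2^{C(a+1)^2}$ for an absolute $C$.

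The series $\sum_a2^{C'(a+1)^2-c\varepsilon a^3/2}$ converges for every $C'$. Substituting (13) and (14) in (10) therefore bounds its right side by $C_\varepsilon(w+\sqrt w)$, where $C_\varepsilon$ depends only on $\varepsilon$. This is less than $\log4$ when $w\le c_\varepsilon$ and $c_\varepsilon$ is small enough. ∎

### C. Proof of Theorem 4.3

Choose $w$ with $\max_i\overline W_i<w<1$. Since $\|\chi\|_h\to1$ as $h\downarrow1$, we can fix $h>1$ and $\alpha\in(0,1]$ with
$$
(1+\alpha)\,w\,\|\chi\|_h<1. \tag{15}
$$
Fix $i$ and let $R=R_i(m)$, which is finite. Call a time $k>R$ bad if $\mathrm{Tr}\,P_{k,i}>w$, and good otherwise.

*Step 1: bad times are rare.* For $1\le t\le R$, choose $J_t\subset B_i(t)$ of size $\min\{m,|B_i(t)|\}$. Let $X_{k,t}$ have columns $\xi_{k-t,j}$, $j\in J_t$. By (F2), it has full column rank almost surely. Let $\mathcal E_{k,t}$ be the event
$$
\mathrm{Tr}\big[(X_{k,t}^\top X_{k,t})^{-1}\big]>\sqrt L.
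$$

In (3), start from $\hat\theta=0$. For $t=R,\dots,1$, update
$$
\hat\theta\leftarrow\hat\theta+X(X^\top X)^{-1}(z-X^\top\hat\theta),
$$
where $X=X_{k,t}$ and $z$ collects the corresponding normalized observations. The first matrix is square, so the initial error is removed.

Each later update projects the previous error and one independent drift increment onto a subspace of dimension $m-|J_t|$. The projected increment has mean square at most $q_1+\dots+q_{m-|J_t|}$. Outside $\mathcal E_{k,t}$, the independent observation noise adds at most $L^{-1/2}$, by (F3).

Include the last increment $\delta_k$ as the term $t=0$. If none of the events $\mathcal E_{k,t}$ occurs, then
$$
\mathrm{Tr}\,P_{k,i}\le\sum_{t=0}^{R-1}\ \sum_{l\le m-|B_i(t)|}q_l+RL^{-1/2}=\overline W_i+RL^{-1/2}.
$$
For large $L$, a bad time therefore requires one of these events.

The trace defining $\mathcal E_{k,t}$ is the sum of the inverse squared distances of each column from the span of the others. We bound these distances as in the smoothed analysis of [13]. Given $\mathcal H_{k-t-1}$ and the other columns, each distance is at least the absolute value of a Gaussian variable with variance at least $\alpha/2$. A union bound gives
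$$
\mathbb P(\mathcal E_{k,t}\mid\mathcal H_{k-t-1})\le\pi_L:=m^{3/2}(2/\alpha)^{1/2}L^{-1/4}.
$$
The event $\mathcal E_{k,t}$ belongs to $\mathcal H_{k-t}$. For $k\ge R$, let $\mathcal N$ be the number of bad times in $(k,k+T]$. Hölder's inequality over $t$, followed by successive conditioning, gives
$$
\mathbb E\,y^{\mathcal N}\le(1+y^R\pi_L)^T,\qquad y\ge1. \tag{16}
$$

*Step 2: runs of bad times have at most exponential cost.* Drop the index $i$. Apply Lemma A.2 to the plant's own observation, with all coordinates fast, $D=Q$ and $\gamma=1$. With $U(P)=\det(I+Q^{-1}P)$, we obtain
$$
g_s\,U(P_{s+1})\le e^m(1+\xi_s^\top Q\xi_s)\,U(P_s). \tag{17}
$$
If $s-1$ is good, then $P_s\le I+Q$, so $U(P_s)\le U_*:=U(I+Q)$. Define
$$
H_s=\begin{cases}g_s/\mathrm{Tr}\,P_s,&s\text{ good},\\[2pt](1+\xi_s^\top Q\xi_s)/(1+\mathrm{Tr}\,Q),&s\text{ bad}.\end{cases}
$$
Multiply (17) over each maximal run of bad times in $(k,k+T]$. With $K=U_*e^m(1+\mathrm{Tr}\,Q)/w$, this gives
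$$
\prod_{s=k+1}^{k+T}g_s\le U(P_{k+1})\,K^{\mathcal N}\,w^T\prod_{s=k+1}^{k+T}H_s.
$$
Whether $s$ is bad is determined by $\mathcal F_{s-1}$. Thus (F1) and Lemma A.1(a) give $\|\prod_sH_s\|_h\le\|\chi\|_h^T$.

Choose $h'\in(1,h)$, and define $p$ by $1/h'=1/h+2/p$. Hölder's inequality, Lemma 5.2(a) and (16) yield
$$
\Big\|\prod_{s=k+1}^{k+T}(1+\alpha)g_s\Big\|_{h'}\le M\Big[(1+\alpha)\,w\,\|\chi\|_h\,(1+K^{pR}\pi_L)^{1/p}\Big]^T,
$$
with $M$ independent of $k$ and $T$. The constants $K$, $p$ and $R$ do not depend on $L$, and $\pi_L\to0$. By (15), the bracket is less than one for all plants when $L$ is large. Lemma 5.2(b) completes the proof. ∎

## VI. Examples

**Two plants.** Let $m=2$ and $Q=qI$. An isolated plant has $W_1=3q$. Two linked plants are stabilizable exactly when $q<1/2$. For $1/3\le q<1/2$, the pair can therefore be stabilized, although neither plant can be stabilized alone.

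**Isotropic drift.** On a $d$-dimensional torus with equal sides and $n$ vertices, $N_i(t)\asymp t\min\{t^d,n\}$, where $\asymp$ hides constants depending only on $d$. Hence $\tau_i(l)\asymp\max\{l^{1/(d+1)},l/n\}$.

On a $(\nu+1)$-regular undirected graph, $\nu\ge2$, whose balls of radius $\lceil\log_\nu m\rceil$ are trees, both $\tau_i(l)$ and $R_i(l)$ equal $\log_\nu l+O(1)$ for $l\le m$. Section IV then gives the following thresholds.

| Graph | Critical variance |
|---|---|
| No links | $q^*\asymp m^{-2}$ |
| $d$-dimensional torus | $q^*\asymp m^{-2}\min\{n,\,m^{d/(d+1)}\}$ |
| Locally tree-like, as above | $1/q^*=m\log_\nu m+O(m)$ |
| Undirected star, $n\ge m\ge2$ | $q^*=1/(2m-2)$ |
| Complete, $n\ge m$ | $q^*=1/m$ |

On a torus, plants beyond about $m^{d/(d+1)}$ improve the threshold by at most a constant factor, because their data arrive too late.

**Decaying spectra.** Let $q_l=\kappa l^{-\beta}$ with $\beta\ge0$, on a $d$-dimensional torus with $n\ge m$. By Theorems 4.1 and 4.2(b), one value $\kappa>0$ permits stabilization for all $m$ if and only if
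$$
\beta>\frac{d+2}{d+1}.
$$
Without links, the corresponding condition is $\beta>2$.

## VII. Concluding Remarks

For the fully actuated Gaussian model (1), the drift that a network can withstand is governed by the eigenvalues of the drift covariance, weighted by the times needed to collect measurements. The necessary and sufficient conditions hold on every digraph and differ by a constant and an arbitrarily small power of these times. They agree up to an absolute constant for isotropic drift, and the threshold is exact under the hypotheses of Corollary 4.2.

The constants in Theorem 4.2 have not been optimized, and the exact threshold on a general graph remains open. Our proofs do not cover underactuated plants or non-Gaussian drift. It would also be useful to know how close the diffusion algorithm of [2], whose message size does not grow with $n$, comes to these limits.

## Appendix A: Some Basic Lemmas

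**Lemma A.1.** Let $M\ge0$ and $\xi\sim N(\mu,\beta^2I)$ with $\beta>0$.

(a) If $\mu=0$, $\beta=1$ and $h\ge1$, then $\|\xi^\top M\xi\|_h\le\|\chi\|_h\mathrm{Tr}\,M$. For integer $h$, $\|\chi\|_h\le h$.

(b) If $M\ne0$ and $0<a<1/2$, then $\mathbb E(\xi^\top M\xi)^{-a}\le(\beta^2\mathrm{Tr}\,M)^{-a}\,\mathbb E\chi^{-a}$.

(c) If $\beta^2\ge1/2$, then $\mathbb E(1+\xi^\top M\xi)^{-1}\le(1+\mathrm{Tr}\,M)^{-1/4}$.

*Proof.* Part (a) follows from diagonalization, Minkowski's inequality and $\mathbb E\chi^h=(2h-1)!!\le h^h$.

Let $y=\mathrm{Tr}\,M$. For $u\ge0$, the Gaussian integral gives
$$
\mathbb Ee^{-u\xi^\top M\xi}\le\det(I+2u\beta^2M)^{-1/2}\le(1+2u\beta^2y)^{-1/2}=\mathbb Ee^{-u\beta^2y\chi}.
$$
Integration against $u^{a-1}du$ gives (b).

For (c), integrate against $e^{-u}du$. A standard exponential variable stochastically dominates a uniform variable on $[0,1]$, so
$$
\mathbb E\frac1{1+\xi^\top M\xi}\le\int_0^1\frac{du}{\sqrt{1+uy}}=\frac2{1+\sqrt{1+y}}\le(1+y)^{-1/4}.\qquad∎
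$$

Telescoping determinants are classical in least-squares theory [14]. The following version applies the idea to a regularized block of the covariance.

**Lemma A.2.** Split the coordinates into a fast and a slow block. Let $D>0$ act on the fast block, and put $U(\Pi)=\det(I+D^{-1}\Pi^{\mathrm f})$, with $U=1$ if that block is empty. On positive semidefinite matrices, $U$ is nondecreasing, $U\ge1$, and
$$
U(\Pi+Q)\le e^{\mathrm{Tr}(D^{-1}Q^{\mathrm f})}U(\Pi).
$$
If $\Pi>0$, $\gamma>0$ and $0\le\Pi'\le(\Pi^{-1}+\gamma\xi\xi^\top)^{-1}$, then
$$
(1+\gamma\,\xi^\top\Pi\xi)\,U(\Pi')\le\big(1+\gamma\,\xi^\top\mathrm{diag}(D,\Pi^{\mathrm s})\xi\big)\,U(\Pi).
$$

*Proof.* We have $U(\Pi)=\det(D+\Pi^{\mathrm f})/\det D$. The first assertions follow from the monotonicity and concavity of $\log\det$.

For the last assertion, we may take $\Pi'=(\Pi^{-1}+\gamma\xi\xi^\top)^{-1}$. Let $\theta\sim N(0,\Pi)$, $e\sim N(0,1/\gamma)$ and $w\sim N(0,D)$ be independent. Put $z=\xi^\top\theta+e$ and $y=\theta^{\mathrm f}+w$. Factoring the determinant of the joint covariance in two ways gives
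$$
\mathrm{Var}(z)\det(D+\Pi'^{\,\mathrm f})=\mathrm{Var}(z\mid y)\det(D+\Pi^{\mathrm f}).
$$
Now $\mathrm{Var}(z)=\gamma^{-1}+\xi^\top\Pi\xi$, while
$$
\mathrm{Var}(z\mid y)\le\mathrm{Var}\big(z-(\xi^{\mathrm f})^\top y\big)=\gamma^{-1}+\xi^\top\mathrm{diag}(D,\Pi^{\mathrm s})\xi.\qquad∎
$$

## Appendix B: Proof of Proposition 4.1

Let $n=1$, take $Q$ diagonal, and put $S=\sum_l\sqrt{q_l}$. We first show that the plant is not stabilizable if $S^2>4e$.

Fix any admissible law and any realization, and write $p_k=\mathrm{Tr}\,P_k$. For $\kappa>0$, let $D=\kappa Q^{1/2}/S$, with diagonal entries $d_l$. Define
$$
\phi(P)=\mathrm{Tr}[D(D+P)^{-1}]\in[0,m].
$$
A measurement update increases $D^{1/2}(D+P)^{-1}D^{1/2}$ by a matrix of rank at most one that lies between $0$ and $I$. Hence $\phi(P_k-Q)\le\phi(P_{k-1})+1$.

Let $M=(D+P_k)^{-1}$. Convexity of $\phi$ and the bound $M_{ll}\ge1/(d_l+(P_k)_{ll})$ give
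$$
\phi(P_k-Q)-\phi(P_k)\ge\mathrm{Tr}(DMQM)\ge\sum_l\frac{d_lq_l}{(d_l+(P_k)_{ll})^2}\ge\frac{S^2\kappa}{(\kappa+p_k)^2}.
$$
The last step is Jensen's inequality with weights $\sqrt{q_l}/S$. Summing over $k=1,\dots,T$ yields
$$
|\{1\le k\le T:p_k\le\kappa\}|\le\frac{4\kappa(T+m)}{S^2}\qquad\text{for every }\kappa>0.
$$
Thus the $j$th smallest of $p_1,\dots,p_T$ is at least $jS^2/(4(T+m))$. Since $T!\ge(T/e)^T$,
$$
p_1\cdots p_T\ge\omega_T:=\Big(\frac{S^2T}{4e(T+m)}\Big)^T.
$$
By (6) and Lemma 3.1, $\mathbb E[\sigma_T^2/(p_1\cdots p_T)]\ge r_1$. Hence $\mathbb E\|x_{T+1}\|^2\ge mr_1\omega_T$, which tends to infinity if $S^2>4e$.

Finally, let $H_m=\sum_{l\le m}1/l$ and $q_l=c/(l^2H_m)$. Since $\tau_1(l)=l$, we have $W_1=c$, while $S^2=cH_m>4e$ for large $m$. ∎
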